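\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\conv}{\operatorname{conv}}

\title[Recovering the Hamiltonian in fractional-order control]{Recovering the Hamiltonian from the value functional and from optimal feedback in fractional-order control problems with coercive costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The inverse problem of optimal control is studied for nonlinear systems with a Caputo derivative of order $\alpha\in(0,1)$. The data are locally Lipschitz in the state, the dynamics have at most linear growth, and the running cost is coercive in the state and the control. It is proved that the value functional at one positive time determines the Hamiltonian on the whole remaining horizon, up to a time-dependent shift of the state and an additive function of time. For regulator problems, nearly optimal controls observed on an arbitrarily short interval, after a sufficiently rich set of histories, determine the Hamiltonian on the whole remaining horizon up to scaling of the cost. This second result needs more structure on the observation interval only. There, the dynamics are linear, time-invariant, controllable and nonresonant, and the cost is smooth, strictly convex in the control, and does not split into independent parts. Both statements fail for $\alpha=1$.
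\end{abstract}

\maketitle

\section{Introduction}

For ordinary differential equations, dynamic programming discards most of the information about a problem. In the linear-quadratic case, the coefficients after a time $t$ affect the earlier values and feedback gains only through one matrix, the solution of the Riccati equation at $t$. The inverse problem of finding the cost from the optimal feedback, posed by Kalman \cite{Kalman}, has many solutions even when the feedback is known on the whole horizon \cite{JK}.

This paper concerns systems with a Caputo derivative of order $\alpha\in(0,1)$, whose position consists of a time and the history of the motion \cite{G20}. Building on work of Han, Lin, and Yong \cite{HLY}, Gomoyunov \cite{G22} found the value functional and an optimal strategy in the linear-quadratic problem for $\alpha>1/2$. In place of the Riccati matrix, his formulas contain the solution of a Fredholm equation on the whole remaining horizon. He also notes that the problem reduces to an ordinary one when the running state cost vanishes. This raises the question of how much of the future is stored in the value functional and in the feedback. We show that, for coercive running costs, they store the Hamiltonian at all later times, also for nonlinear and nonconvex problems.

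More precisely, we prove two uniqueness theorems under the growth, Lipschitz, and coercivity conditions (A1)--(A3) below. Theorem \ref{thm_value} states that if two value functionals agree at one time $t_0>0$, then the Hamiltonians agree on $[t_0,T]$, up to a shift of the state and an additive function of time. This ambiguity cannot be reduced, and it disappears for regulator problems. No differentiability, convexity, or controllability is assumed.

Theorem \ref{thm_feedback} uses no values of the cost. It states that if two regulator problems have the same nearly optimal controls on a short interval $[t_0,t_1]$, then their Hamiltonians agree on all of $[t_0,T]$ after the cost is multiplied by a constant. On $[t_0,t_1]$, the plant is assumed linear, time-invariant, controllable, and nonresonant, and the unknown cost is assumed smooth, strictly convex in the control, and not a sum of independent parts. After $t_1$, both the dynamics and the cost are unknown and may be nonlinear and nonsmooth.

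We know of no earlier uniqueness theorem for inverse optimal control of fractional-order systems. The closest results concern the fractional Calder\'on problem. Ghosh, Salo, and Uhlmann \cite{GSU} recovered a potential from exterior measurements by means of unique continuation and Runge approximation; see \cite{FKU,HL} for recent advances. We borrow from this theory the idea of starting with an approximation property. For fractional Laplacians, this property is due to Dipierro, Savin, and Valdinoci \cite{DSV}, and for the Caputo derivative to Bucur \cite{Bucur}. Proposition \ref{prop_dense} is a version for control systems. Lemma \ref{lem_dual} is an instance of Rockafellar's duality \cite{Rock}. Splitting into independent subsystems is a known obstruction in the ordinary inverse problem \cite{JM}.

Four comments may help in reading the results.

(i) The history acts on the future through a forcing term, which can approximate any function. The Legendre transform of the value functional in this variable is an explicit fractional action integral. The main new ingredient is that such an integral determines its integrand up to affine terms (Lemma \ref{lem_null}). For $\alpha=1$, one could add any total derivative. Needle variations of the forcing term then recover what the Legendre transform loses through convexification.

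(ii) It is the Hamiltonian that is recovered, since the parametrization of the controls is invisible. For the terminal cost, we recover only the convex envelope, and only under a power growth condition on the running cost.

(iii) In the problem of \cite{G22} with positive definite state weight $Q$, the value functional at $t_0$ determines $A$, $BR^{-1}B^\top$, and $Q$ on $[t_0,T]$, and also $P$. Hence no finite collection of numbers depending continuously on the coefficients can play the role of the Riccati matrix (Corollary \ref{cor_LQ}).

(iv) The data correspond to infinitely many histories. We prove uniqueness and make no claim about stability.

Sections \ref{sec_notation} and \ref{sec_problem} fix the notation and the class of problems. Section \ref{sec_value} treats the value functional, Section \ref{sec_feedback} treats the feedback, and Section \ref{sec_conclusion} lists open questions. Three auxiliary statements are proved in Appendix \ref{app}.

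\section{Notation}\label{sec_notation}

Fix $n\in\mathbb N$, $\alpha\in(0,1)$, and $0<t_0<T$. The letter $C$ denotes constants that may change from line to line. Let $\Bb$ be the space of bounded Borel functions $[t_0,T]\to\R^n$. The convex conjugate and the convex envelope of a function $\sigma$ are denoted by $\sigma^*$ and $\conv\sigma$.

For $\beta>0$, put $k_\beta(t)\doteq t^{\beta-1}/\Gamma(\beta)$ and
\[
(I^\beta\varphi)(t)\doteq\int_{t_0}^tk_\beta(t-s)\varphi(s)\rd s,\qquad
(I_*^\beta\varphi)(t)\doteq\int_t^Tk_\beta(s-t)\varphi(s)\rd s.
\]
Functions given on a subinterval are extended by zero. These operators are mutually adjoint and injective on $L^1$, and each family is a semigroup in $\beta$. If $s>1/\alpha$, then $I^\alpha$ is compact from $L^s$ into $C([t_0,T])$, and
\begin{equation}\label{holder}
|(I^\alpha\varphi)(t)|\le C\|\varphi\|_{L^s(t_0,t)};
\end{equation}
see \cite[Sections 2 and 3]{SKM}.

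A \emph{history} is a function $w\colon[0,t_0]\to\R^n$ of the form $w(t)=w(0)+\int_0^tk_\alpha(t-s)\varphi(s)\rd s$ with $\varphi\in L^\infty$. Here $\varphi={}^CD^\alpha w$ is the Caputo derivative. The \emph{tail} of $w$, written $a(\cdot\mid t_0,w(\cdot))$ in \cite{G22}, is
\[
a_w(t)\doteq w(0)+\int_0^{t_0}k_\alpha(t-s)\,({}^CD^\alpha w)(s)\rd s,\qquad t\in[t_0,T].
\]
A set of histories is \emph{rich} if their tails are dense in $C([t_0,T],\R^n)$.

Let $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$ form a controllable pair with $\operatorname{rank}B=m$. Let $\kappa$ be the least integer with $\operatorname{rank}(B,AB,\dots,A^{\kappa-1}B)=n$. We call the pair \emph{nonresonant} if none of $\alpha,2\alpha,\dots,\kappa\alpha$ is an integer. This always holds when $\alpha$ is irrational or $m=n$. By the Brunovsk\'y normal form \cite{Brun}, there is a matrix $F$ such that $A_0\doteq A+BF$ satisfies $A_0^\kappa=0$. Put
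\begin{equation}\label{G}
B_j\doteq A_0^{j-1}B,\qquad G(t)\doteq\sum_{j=1}^\kappa k_{j\alpha}(t)B_j .
\end{equation}
The columns of $B_1,\dots,B_\kappa$ span $\R^n$. The convolution $x=G*v$ solves $x=I^\alpha(A_0x+Bv)$. Since $A_0$ is nilpotent, every matrix $\sum_jc_jB_j$ with $c_1\ne0$ is injective.

\section{Optimal control problem}\label{sec_problem}

A \emph{problem} consists of a nonempty closed set $U\subset\R^m$ and continuous functions $f\colon[t_0,T]\times\R^n\times U\to\R^n$, $\ell\colon[t_0,T]\times\R^n\times U\to\R$, and $\sigma\colon\R^n\to\R$. We always assume the following, with constants $K,\theta>0$ and $r>1/\alpha$ that may depend on the problem.

\begin{itemize}
\item[(A1)] $|f(t,x,u)|\le K(1+|x|+|u|)$.
\item[(A2)] For every $M$, there is $K_M$ such that $f(t,\cdot,u)$, $\ell(t,\cdot,u)$, and $\sigma$ are Lipschitz on $\{|x|\le M\}$ with constants $K_M(1+|u|)$, $K_M(1+|u|^{r-1})$, and $K_M$, respectively.
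\item[(A3)] $\sigma$ is bounded below, and $\ell(t,x,u)\ge\theta|u|^r+\omega(|x|)$, where $\omega$ is continuous and $\omega(s)/s\to\infty$ as $s\to\infty$.
\end{itemize}
For compact $U$, the last inequality only asks that $\ell$ be superlinear in $x$. Statements about terminal costs use the stronger bound
\begin{equation}\label{power}
\ell(t,x,u)\ge\theta(|x|^r+|u|^r)-K.
\end{equation}

Controls are $U$-valued functions in $L^r(t_0,T)$. The system ${}^CD^\alpha x=f(t,x,u)$ with history $w$ is understood as the equation
\begin{equation}\label{system}
x=a+I^\alpha f(\cdot,x,u)\quad\text{on }[t_0,T]
\end{equation}
with $a=a_w$. We consider \eqref{system} for all $a\in\Bb$ and put
\[
J(a,u)\doteq\sigma(x(T))+\int_{t_0}^T\ell(t,x(t),u(t))\rd t,\qquad V(a)\doteq\inf_uJ(a,u).
\]
A control is \emph{$\varepsilon$-optimal} if $J(a,u)\le V(a)+\varepsilon$. The \emph{value functional} at time $t_0$ and the \emph{Hamiltonian} are
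\[
\rho(t_0,w)\doteq V(a_w),\qquad H(t,x,p)\doteq\min_{u\in U}\bigl(\langle p,f(t,x,u)\rangle+\ell(t,x,u)\bigr).
\]

We speak of a \emph{regulator problem} if $0\in U$, $f(t,0,0)=0$, $\sigma\ge0$, $\ell(t,x,u)>0$ for $(x,u)\ne0$, and $\ell(t,x,0)+\sigma(x)\le K|x|^2$ for $|x|\le1$.

Fix a finite $q\ge r$ with $1/r+1/q<\alpha$; when two problems are compared, take $q$ suitable for both. Put $d(a,a')\doteq\|a-a'\|_{L^q}+|a(T)-a'(T)|$.

\begin{proposition}\label{prop_basic}
Equation \eqref{system} has a unique solution $x\in\Bb$. Moreover:

{\rm(i)} If $\sup|a|$, $\sup|a'|$, and $\|u\|_{L^r}$ stay bounded, then the corresponding solutions $x,x'$ stay bounded, $\sup|x-x'|\le C\sup|a-a'|$, and $J(a',u)\le J(a,u)+Cd(a,a')$.

{\rm(ii)} On uniformly bounded subsets of $\Bb$, the functional $V$ is finite and Lipschitz with respect to $d$, and $1$-optimal controls are bounded in $L^r$.

{\rm(iii)} $V$ does not change if only bounded controls are allowed.
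\end{proposition}

\begin{proposition}\label{prop_dense}
Let $(A,B)$ be nonresonant and $s_1<s_2<s_3$. For $u\in C_c^\infty((s_1,s_2),\R^m)$, let $x$ solve $x(t)=\int_{s_1}^tk_\alpha(t-s)(Ax+Bu)(s)\rd s$ on $[s_1,s_2]$. Then the functions
\[
b(t)=\int_{s_1}^{s_2}k_\alpha(t-s)(Ax+Bu)(s)\rd s
\]
are dense in $C([s_2,s_3],\R^n)$.
\end{proposition}

Both proofs are in Appendix \ref{app}. Taking $A=0$ and $B$ the identity, we see that the set of all histories is rich. The motions of any nonresonant plant driven from rest during $[0,t_0]$ also form a rich set. For any rich set, each $a\in\Bb$ is the $d$-limit of a uniformly bounded sequence of its tails.

\section{Recovery from the value functional}\label{sec_value}

Objects belonging to two problems are marked by the indices $1$ and $2$.

\begin{theorem}\label{thm_value}
Let two problems satisfy {\rm(A1)--(A3)}, and let $\rho_1(t_0,w)=\rho_2(t_0,w)$ for all $w$ in a rich set. Then there are continuous functions $h\colon[t_0,T]\to\R^n$ and $c\colon[t_0,T]\to\R$ such that, with $g\doteq I^\alpha h$,
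\begin{equation}\label{gauge}
H_2(t,x+g(t),p)=H_1(t,x,p)+\langle p,h(t)\rangle+c(t)
\end{equation}
for all $t\in[t_0,T]$ and $x,p\in\R^n$. If both problems satisfy \eqref{power}, then also
\begin{equation}\label{gauge_T}
(\conv\sigma_2)(x+g(T))=(\conv\sigma_1)(x)-\int_{t_0}^Tc(t)\rd t .
\end{equation}
If both are regulator problems, then $h=0$ and $c=0$, so $H_1=H_2$.
\end{theorem}

\begin{remark}
Every pair $(h,c)$ occurs. Given the first problem, put $f_2=f_1(t,x-g,u)+h$, $\ell_2=\ell_1(t,x-g,u)+c$, and $\sigma_2=\sigma_1(x-g(T))-\int c$. Then $x_2=x_1+g$ and $J_2=J_1$. Coercivity in the state cannot simply be omitted: for $f=B(t)u$, $\ell=|u|^2$, and $\alpha>1/2$, the value depends on $B(\cdot)$ only through $\int k_\alpha(T-t)^2BB^\top\rd t$.
\end{remark}

\subsection{Legendre transform of the value functional}

Put
\[
\Lambda(t,\mu,p)\doteq\min_{x\in\R^n,\ u\in U}\bigl(\ell(t,x,u)+\langle p,f(t,x,u)\rangle-\langle\mu,x\rangle\bigr).
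\]
By (A1) and (A3), minimizers exist and stay bounded when $(\mu,p)$ does. Thus $\Lambda$ is continuous and concave in $(\mu,p)$, and the minimizers admit a Borel selection. Where $\Lambda(t,\cdot,\cdot)$ is differentiable, every minimizer satisfies $f(t,x,u)=\Lambda_p(t,\mu,p)$.

\begin{lemma}\label{lem_dual}
Let $\mu\in C([t_0,T],\R^n)$, $\lambda\in\R^n$, and $p\doteq I_*^\alpha\mu+k_\alpha(T-\cdot)\lambda$. If $\lambda=0$ or \eqref{power} holds, then
\[
\inf_{a\in\Bb}\Bigl(V(a)-\int_{t_0}^T\langle\mu,a\rangle\rd t-\langle\lambda,a(T)\rangle\Bigr)=\int_{t_0}^T\Lambda(t,\mu(t),p(t))\rd t-\sigma^*(\lambda).
\]
\end{lemma}

\begin{proof}
Every pair consisting of $x\in\Bb$ and a control $u$ satisfies \eqref{system} for exactly one $a\in\Bb$, namely $a=x-I^\alpha f(\cdot,x,u)$. By Fubini's theorem,
\begin{multline}\label{identity}
J(a,u)-\int_{t_0}^T\langle\mu,a\rangle\rd t-\langle\lambda,a(T)\rangle\\
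=\int_{t_0}^T\bigl(\ell+\langle p,f\rangle-\langle\mu,x\rangle\bigr)\rd t+\sigma(x(T))-\langle\lambda,x(T)\rangle .
\end{multline}
The right-hand side can be minimized pointwise in $(x(t),u(t))$, and separately in $x(T)$. If $\lambda=0$, a minimizing selection is bounded, and the claim follows.

Under \eqref{power}, we have $|\Lambda(t,\mu(t),p(t))|\le C(1+|p(t)|^{r/(r-1)})$, which is integrable because $r>1/\alpha$. In this case, use a minimizing selection on $[t_0,T-\delta]$ and a fixed pair $(x,u)$ on $(T-\delta,T)$, and let $\delta\to0$.
\end{proof}

\subsection{Null Lagrangians}

For $\xi=(\xi_1,\xi_2)\in\R^{2n}$, let $\mu_\xi(t)\doteq\xi_1+(T-t)\xi_2$. Then
\[
p_\xi(t)\doteq(I_*^\alpha\mu_\xi)(t)=k_{\alpha+1}(T-t)\xi_1+k_{\alpha+2}(T-t)\xi_2 .
\]
Since $\Gamma(\alpha+1)\ne\Gamma(\alpha+2)$, the linear map $\xi\mapsto(\mu_\xi(t),p_\xi(t))$ is invertible for every $t<T$.

\begin{lemma}\label{lem_null}
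Let $\Delta\colon[t_0,T]\times\R^{2n}\to\R$ be continuous. Suppose that $\int_{t_0}^T\Delta(t,\mu,I_*^\alpha\mu)\rd t$ has the same value for all continuous $\mu$. Then there are continuous $h$ and $c$ such that
\[
\Delta(t,\mu,p)=c(t)+\langle h(t),p\rangle-\langle(I^\alpha h)(t),\mu\rangle .
\]
\end{lemma}

\begin{proof}
For a smooth compactly supported probability density $\eta$ on $\R^{2n}$, put
\[
N(t,\mu,p)\doteq\int\Delta(t,\mu+\mu_\xi(t),p+p_\xi(t))\,\eta(\xi)\rd\xi .
\]
This function satisfies the same hypothesis. For $t<T$, it is smooth in $(\mu,p)$, with jointly continuous derivatives. Let $\mu,\mu',\mu''$ be continuous, with $\mu',\mu''$ vanishing near $T$, and let $p,p',p''$ be their images under $I_*^\alpha$. The second variation at $\mu$ vanishes:
\begin{equation}\label{second}
\int_{t_0}^T\bigl(N_{\mu\mu}[\mu',\mu'']+N_{\mu p}[\mu'',p']+N_{\mu p}[\mu',p'']+N_{pp}[p',p'']\bigr)\rd t=0 .
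\end{equation}

Fix $\tau\in(t_0,T)$. Let $\mu'$ vanish on $[\tau,T]$, and let $\mu''$ be supported in $(\tau,T)$. Then $p'=0$ on $[\tau,T]$, so the first two terms in \eqref{second} are zero. By Proposition \ref{prop_dense} with time reversed, the functions $p''$ are dense in $C([t_0,\tau],\R^n)$. Hence
\[
N_{\mu p}[\mu'(t),\cdot\,]+N_{pp}[p'(t),\cdot\,]=0\qquad\forall t\in[t_0,\tau].
\]
For $t<\tau$, both pairs $(\mu'(t),p'(t))$ and $(\mu(t),p(t))$ can be prescribed arbitrarily. Thus $N_{\mu p}=0$ and $N_{pp}=0$ for all $t<T$. Now \eqref{second} gives $N_{\mu\mu}=0$, so $N$ is affine in $(\mu,p)$.

Letting $\eta$ concentrate at the origin, we get $\Delta=c(t)+\langle h(t),p\rangle-\langle g(t),\mu\rangle$ with continuous coefficients. The hypothesis then says that $\int\langle I^\alpha h-g,\mu\rangle\rd t=0$ for all $\mu$, so $g=I^\alpha h$.
\end{proof}

\subsection{Needle variations of the tail}

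Call a continuous function $\mu$ \emph{regular} if $\Lambda(t,\cdot,\cdot)$ is differentiable at $(\mu(t),p(t))$ for a.e.\ $t$, where $p\doteq I_*^\alpha\mu$. Concave functions are differentiable a.e., so, by Fubini's theorem, $\mu_\xi$ is regular for a.e.\ $\xi$. For regular $\mu$, put
\begin{gather*}
f^\circ(t)\doteq\Lambda_p(t,\mu(t),p(t)),\qquad z^\circ\doteq I^\alpha f^\circ,\\
e_0(t,x)\doteq H(t,x,p(t))-\langle\mu(t),x\rangle-\Lambda(t,\mu(t),p(t)).
\end{gather*}

\begin{lemma}\label{lem_needle}
Let $\mu$ be regular, $\tau\in[t_0,T)$, and $y\in\R^n$. Let $\Omega(\delta)$ be the amount by which $\inf_{a\in\Bb}(V(a)-\int\langle\mu,a\rangle\rd t)$ increases under the constraint $a=y$ on $[\tau,\tau+\delta]$. Then
\[
\lim_{\delta\to0^+}\Omega(\delta)/\delta=e_0(\tau,y+z^\circ(\tau)).
\]
\end{lemma}

\begin{proof}
Put $e(t,x,u)\doteq\ell+\langle p(t),f\rangle-\langle\mu(t),x\rangle-\Lambda(t,\mu(t),p(t))$, so that $e\ge\min_ue=e_0\ge0$. Let $\tau+\delta<T$. By \eqref{identity}, $\Omega(\delta)$ is the infimum of $\int_{t_0}^Te(t,x,u)\rd t$ over all pairs $(x,u)$ such that
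\begin{equation}\label{constraint}
x=y+I^\alpha f(\cdot,x,u)\quad\text{on }[\tau,\tau+\delta].
\end{equation}

For the upper bound, use a selection with $e=0$ outside $[\tau,\tau+\delta]$. On this interval, use a constant control minimizing $e(\tau,y+z^\circ(\tau),\cdot)$, and find $x$ from \eqref{constraint}. Then $x=y+z^\circ(\tau)+o(1)$ uniformly there, which gives the upper bound.

For the lower bound, take pairs $(x_\delta,u_\delta)$ satisfying \eqref{constraint} with $\int e\le\Omega(\delta)+\delta^2=O(\delta)$. By (A1) and (A3), there is $M$ such that $|f|+\|f^\circ\|_{L^\infty}\le e$ whenever $|x|+|u|>M$. Write
\[
f(\cdot,x_\delta,u_\delta)-f^\circ=\varphi_\delta+\psi_\delta,
\]
where $\varphi_\delta$ is the part carried by the set $\{|x_\delta|+|u_\delta|\le M\}$. Then $\|\psi_\delta\|_{L^1}=O(\delta)$, so
\[
\int_\tau^{\tau+\delta}|I^\alpha\psi_\delta|\rd t=O(\delta^{1+\alpha}).
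\]
Every sequence $\delta\to0$ has a subsequence along which $e(t,x_\delta,u_\delta)\to0$ a.e. By regularity of $\mu$, this forces $\varphi_\delta\to0$ a.e. The functions $\varphi_\delta$ are uniformly bounded, so $I^\alpha\varphi_\delta\to0$ uniformly by \eqref{holder}. Consequently, the mean of $|x_\delta-y-z^\circ(\tau)|$ over $[\tau,\tau+\delta]$ tends to zero. Since $e_0$ is continuous and nonnegative,
\[
\int_{t_0}^Te(t,x_\delta,u_\delta)\rd t\ge\int_\tau^{\tau+\delta}e_0(t,x_\delta)\rd t\ge\delta\,e_0(\tau,y+z^\circ(\tau))-o(\delta).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm_value}}

By richness and Proposition \ref{prop_basic}, $V_1=V_2$ on $\Bb$. Lemma \ref{lem_dual} with $\lambda=0$ shows that Lemma \ref{lem_null} applies to $\Lambda_2-\Lambda_1$. Hence
\begin{equation}\label{Lambda_gauge}
\Lambda_2(t,\mu,p)=\Lambda_1(t,\mu,p)+c(t)+\langle h(t),p\rangle-\langle g(t),\mu\rangle,\qquad g=I^\alpha h .
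\end{equation}
The two problems therefore have the same regular functions $\mu$, and $z_2^\circ=z_1^\circ+g$ for each of them.

The quantity $\Omega(\delta)$ depends only on $V$. Applying Lemma \ref{lem_needle} to both problems with $y=x-z_1^\circ(\tau)$ and using \eqref{Lambda_gauge}, we obtain \eqref{gauge} at $(\tau,x,p(\tau))$. For fixed $\tau<T$, the values $p_\xi(\tau)$ with $\mu_\xi$ regular are dense in $\R^n$. Thus \eqref{gauge} holds everywhere by continuity.

Under \eqref{power}, Lemma \ref{lem_dual} with $\mu=0$ and \eqref{Lambda_gauge} give $\sigma_2^*(\lambda)=\sigma_1^*(\lambda)+\langle\lambda,g(T)\rangle+\int c$ for all $\lambda$. This is \eqref{gauge_T}.

In a regulator problem, $H(t,\cdot,0)$ has the minimum value $0$, attained only at $x=0$. Then \eqref{gauge} with $p=0$ yields $c=0$ and $g=0$, and hence $h=0$. \qed

\section{Recovery from optimal feedback control}\label{sec_feedback}

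\subsection{Statement of the result}

Fix $t_1\in(t_0,T)$ and put $W\doteq[t_0,t_1]$. We add one assumption.

\begin{itemize}
\item[(A4)] $U=\R^m$, and the following holds for $t\in W$. The dynamics are $f=Ax+Bu$ with a constant nonresonant pair $(A,B)$. The cost $\ell$ has jointly continuous first and second derivatives in $(x,u)$, the matrix $\ell_{uu}$ is positive definite, and $|\ell_u|\le K_M(1+|u|^{r-1})$ for $|x|\le M$.
\end{itemize}

For $t\in W$, regard $\ell(t,\cdot)$ as a function on the space $\mathcal L\doteq\{(x,Ax+Bu)\}\subset\R^n\times\R^n$. Let $n\times n$ matrices act on both components of this product. We say that the problem \emph{splits on $W$} if there is a projector $\Pi$ in $\R^n$, other than zero and the identity, such that $\Pi\mathcal L\subset\mathcal L$ and
\[
\ell(t,\chi)=\ell(t,\Pi\chi)+\ell(t,\chi-\Pi\chi)\qquad\forall t\in W,\ \chi\in\mathcal L .
\]

\begin{theorem}\label{thm_feedback}
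Let two regulator problems satisfy {\rm(A1)--(A4)} with the same pair $(A,B)$, and suppose that the first one does not split on $W$. Suppose that, for every history in a rich set and every $\varepsilon>0$, the two problems have $\varepsilon$-optimal controls that coincide on $W$. Then there is $\gamma>0$ such that $\rho_2(t_0,\cdot)=\gamma\rho_1(t_0,\cdot)$ and
\[
H_2(t,x,\gamma p)=\gamma H_1(t,x,p)\qquad\forall t\in[t_0,T],\ x,p\in\R^n .
\]
If both problems satisfy \eqref{power}, then also $\conv\sigma_2=\gamma\conv\sigma_1$.
\end{theorem}

\begin{remark}
Splitting has to be excluded, since the costs of two independent subsystems can be scaled separately. A problem with $m=1$ never splits. Indeed, $B$ would be an eigenvector of $\Pi$, and, passing to the complementary projector if necessary, we may assume $\Pi B=0$. For $x\in\ker\Pi$, the inclusion $(0,\Pi Ax)\in\mathcal L$ gives $\Pi Ax\in\ker\Pi$, so $\Pi Ax=0$. Thus $\ker\Pi$ is a proper $A$-invariant subspace containing $B$, contrary to controllability.
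\end{remark}

\begin{remark}
A nonlinear drift in the actuated directions can be moved into the cost. For example, let $\alpha>1/2$, $f=\phi(t,x)+u$, $\ell=\ell_0(t,x)+|u|^2$, and $\sigma=0$. Assume that $\phi$ and $\ell_0$ are of class $C^2$ and vanish at $x=0$, that $\phi$ has at most linear growth, and that $\ell_0\ge\theta|x|^2$. With $\phi+u$ as the new control, (A1)--(A4) hold. Hence, in this class and in the absence of splitting, the nearly optimal motions on $W$ determine both $\phi$ and $\ell_0$ on $[t_0,T]\times\R^n$.
\end{remark}

\subsection{Reduction to the observation interval}

Until the end of Section \ref{sub_proof}, the hypotheses of Theorem \ref{thm_feedback} are in force. With $F$ and $A_0$ as in Section \ref{sec_notation}, we use on $W$ the control $v\doteq u-Fx$ and put
\[
L_i(t,x,v)\doteq\ell_i(t,x,v+Fx),\qquad\Phi_i(a,v)\doteq\int_WL_i(t,x,v)\rd t,
\]
where $x=a+I^\alpha(A_0x+Bv)$. For bounded $x$, the gradient in $(x,v)$ satisfies $|\nabla L_i|\le C(1+|v|^{r-1})$. Let $V_i^+$ be defined like $V_i$, but on $[t_1,T]$. Then
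\begin{equation}\label{DP}
V_i(a)=\inf_v\bigl(\Phi_i(a,v)+V_i^+(b)\bigr),\qquad b\doteq\bigl(a+I^\alpha[1_W(A_0x+Bv)]\bigr)\big|_{(t_1,T]} .
\end{equation}
The value of $b$ at the single point $t_1$ is irrelevant.

For functions on $W$, put $\G v\doteq G*v$, so that $\G^*y=\sum_{j=1}^\kappa I_*^{j\alpha}B_j^\top y$. We call $(y,\pi)$ an \emph{adjoint pair} if $\pi=-\G^*y$ a.e.\ on $W$. Thus $v$ is a critical point of $\Phi_i(a,\cdot)$ exactly when $\nabla L_i(\cdot,x,v)$ is an adjoint pair.

\begin{lemma}\label{lem_common}
{\rm(i)} For every $a\in\Bb$, some $v$ attains the infimum in \eqref{DP} for both $i=1$ and $i=2$.

{\rm(ii)} For every bounded Borel $a$ on $W$, some minimizer $v$ of $\Phi_1(a,\cdot)$ is a critical point of $\Phi_2(a,\cdot)$. This $v$ and its motion $x$ are essentially bounded in terms of $\sup|a|$.
\end{lemma}

\begin{proof}
(i) Approximate $a$ with respect to $d$ by uniformly bounded tails from the rich set. By the hypothesis and Proposition \ref{prop_basic}, the two infima in \eqref{DP} have a common minimizing sequence, bounded in $L^r$. Along a weakly convergent subsequence, $x$ and $b$ converge uniformly. Since $L_i$ is convex in $v$, the weak limit attains both infima.

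(ii) By the same compactness argument, $\Phi_1(a,\cdot)$ has a minimizer. Extend $a$ to $(t_1,T]$ so that $b=0$ for this minimizer, and take $v$ from (i). Since $V_1^+\ge0=V_1^+(0)$, the control $v$ also minimizes $\Phi_1(a,\cdot)$. Its function $b$ is continuous and satisfies $V_1^+(b)=0$.

In a regulator problem, for each $\varepsilon>0$ there is $C_\varepsilon$ with $|x|+|f|\le\varepsilon+C_\varepsilon\ell$. Along a minimizing sequence for $V_1^+(b)$, both $x$ and $f_1$ therefore tend to zero in $L^1$, and the state equation gives $b=0$. Using the zero control, we see that $0\le V_2^+(b')\le C\sup|b'|^2$ for small $b'$. Since $v$ attains the infimum in \eqref{DP} for $i=2$, it is a critical point of $\Phi_2(a,\cdot)$.

Finally, minimality bounds $\|v\|_{L^r}$ and hence $\sup|x|$. Put $(y,\pi)\doteq\nabla L_1(\cdot,x,v)$. Convexity gives $\langle\pi,v\rangle\ge L_1(t,x,v)-L_1(t,x,0)$. With (A3), this yields $|v|^{r-1}\le C(1+|\pi|)$, and so $|y|\le C(1+|\pi|)$. Now $\pi=-\G^*y$ and the weakly singular Gronwall inequality \cite[Lemma 7.1.1]{Henry} bound $\pi$, and hence $v$.
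\end{proof}

\subsection{Rigidity of the cost on the observation interval}

The next lemma says that a time-dependent linear change of variables can preserve the motions of the system only if it is constant. Its proof is in Appendix \ref{app}.

\begin{lemma}\label{lem_leibniz}
Let $E,E_1,E_2$ be continuous matrix functions on $[t_0,t']\subset W$ such that $E\,\G v=\G(E_1\G v+E_2v)$ for all continuous $v$. Then they are constant, and
\begin{equation}\label{endo}
EB=BE_2,\qquad EA_0=A_0E+BE_1 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem_rigid}
There are constant matrices satisfying \eqref{endo} such that, for the map $S(x,v)\doteq(Ex,E_1x+E_2v)$, we have $\nabla L_2=S^\top\nabla L_1$ on $W\times\R^{n+m}$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\mathcal D$ be the set of $(t,\zeta)\in[t_0,t_1)\times\R^{n+m}$ for which $L_1(t,\cdot)-\langle\zeta,\cdot\rangle$ has a unique minimizer. These are the points of differentiability of the conjugate $L_1^*(t,\cdot)$, and the minimizer is $\nabla L_1^*(t,\zeta)$. Each $t$-section of $\mathcal D$ has full measure. The map
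\[
\Theta(t,\zeta)\doteq\nabla L_2\bigl(t,\nabla L_1^*(t,\zeta)\bigr)
\]
is continuous on $\mathcal D$ and bounded on bounded sets. Since both problems are regulator problems, $(t,0)\in\mathcal D$ and $\Theta(t,0)=0$.

Call a continuous adjoint pair $\zeta=(y^\circ,\pi^\circ)$ \emph{regular} if $(t,\zeta(t))\in\mathcal D$ for a.e.\ $t$. For such a pair, put
\begin{equation}\label{calibrated}
(x^\circ,v^\circ)\doteq\nabla L_1^*(\cdot,\zeta),\qquad z^\circ\doteq I^\alpha(A_0x^\circ+Bv^\circ),\qquad a^\circ\doteq x^\circ-z^\circ,
\end{equation}
with $(x^\circ,v^\circ)=0$ on the exceptional null set. For any control $v$, the motion generated from $a^\circ$ is $x=x^\circ+\G(v-v^\circ)$. Hence $\int_W\langle\zeta,(x-x^\circ,v-v^\circ)\rangle\rd t=0$, and it follows that $v^\circ$ is the unique minimizer of $\Phi_1(a^\circ,\cdot)$. By Lemma \ref{lem_common}(ii), $\Theta(\cdot,\zeta(\cdot))$ is an adjoint pair.

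\emph{Step 2.} We show that $\Theta$ is linear. For $\xi\in\R^{2n}$, let $\zeta_\xi$ be the adjoint pair with first component $\xi_1+(t_1-t)\xi_2$. For $t<t_1$, the map $\xi\mapsto\zeta_\xi(t)$ is onto $\R^{n+m}$, because the matrix $\int_0^{t_1-t}sG(s)\rd s$ is injective. Thus, for every continuous adjoint pair $\zeta$, the pair $\zeta+\zeta_\xi$ is regular for a.e.\ $\xi$. With $\eta$ as in Lemma \ref{lem_null}, put
\[
\Theta^\eta(t,\zeta)\doteq\int\Theta(t,\zeta+\zeta_\xi(t))\,\eta(\xi)\rd\xi .
\]
For $t<t_1$, this function is smooth in $\zeta$, and it and its Jacobian are jointly continuous by dominated convergence. By Step 1, it takes every continuous adjoint pair to an adjoint pair.

Fix a continuous adjoint pair $\zeta$, and write the Jacobian of $\Theta^\eta$ along it as $\left(\begin{smallmatrix}E^\top&E_1^\top\\E_3&E_2^\top\end{smallmatrix}\right)$. Differentiating in the direction $(y,-\G^*y)$, where $y$ is continuous and vanishes near $t_1$, gives
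\[
E_3y-E_2^\top\G^*y+\G^*\bigl(E^\top y-E_1^\top\G^*y\bigr)=0 .
\]
Shrinking the support of a bounded $y$ to a point $t$ with $y(t)$ fixed, we get $E_3=0$. The adjoint of the remaining identity is the hypothesis of Lemma \ref{lem_leibniz}, for any $t'<t_1$. Hence the Jacobian is constant along $\zeta$ and satisfies \eqref{endo}.

Since $G(s)$ is injective for $s>0$, the values of a continuous adjoint pair at two different times in $[t_0,t_1)$ can be prescribed arbitrarily. The Jacobian of $\Theta^\eta$ is therefore the same at all points. As $\eta$ concentrates at the origin, $\Theta^\eta\to\Theta$ on $\mathcal D$. Using $\Theta(t,0)=0$, we obtain $\Theta(t,\zeta)=S^\top\zeta$ on $\mathcal D$, where $S$ has the stated form and $S^\top$ takes adjoint pairs to adjoint pairs.

\emph{Step 3.} Write $\nabla L_2-S^\top\nabla L_1=(\Psi,\Psi_0)$, with values in $\R^n\times\R^m$, and put $\Psi_j\doteq B_j^\top\Psi$ for $1\le j\le\kappa$. By Step 2, these functions vanish a.e.\ along the processes \eqref{calibrated}. We must show that they vanish everywhere.

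Fix a process \eqref{calibrated}, $\tau\in[t_0,t_1)$, and $\bar x\in\R^n$. Let $a_\delta$ equal $\bar x-z^\circ(\tau)$ on $[\tau,\tau+\delta]$ and $a^\circ$ elsewhere. Let $(x_\delta,v_\delta)$ be given by Lemma \ref{lem_common}(ii) for $a_\delta$. These processes are uniformly bounded. Along each of them, $\nabla L_2$ and $S^\top\nabla L_1$ are adjoint pairs, so
\begin{equation}\label{residual}
\sum_{j=0}^\kappa I_*^{j\alpha}\Psi_j(\cdot,x_\delta,v_\delta)=0\quad\text{a.e.\ on }W,
\end{equation}
where $I_*^0$ is the identity.

The functions $z_\delta\doteq x_\delta-a_\delta$ and $\pi_\delta\doteq-\G^*L_{1,x}(\cdot,x_\delta,v_\delta)$ are bounded and equicontinuous. We have $v_\delta=\hat v(\cdot,x_\delta,\pi_\delta)$ a.e., where $\hat v(t,x,\cdot)$ is the inverse of $L_{1,v}(t,x,\cdot)$; the function $\hat v$ is continuous. Along a sequence $\delta\to0$, the functions $z_\delta,\pi_\delta$ converge uniformly, and so $(x_\delta,v_\delta)$ converges boundedly a.e. The limit minimizes $\Phi_1(a^\circ,\cdot)$, because
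\[
\Phi_1(a_\delta,v_\delta)\le\Phi_1(a_\delta,v^\circ)\to\Phi_1(a^\circ,v^\circ).
\]
By uniqueness, the limit is $(x^\circ,v^\circ)$. Thus $z_\delta\to z^\circ$ and $\pi_\delta\to\pi^\circ$ uniformly, and $\Psi_j(\cdot,x_\delta,v_\delta)\to0$ boundedly a.e.

We now use induction on $k=0,\dots,\kappa$. Suppose that $\Psi_j\equiv0$ on $W\times\R^{n+m}$ for all $j<k$. By \eqref{residual} and injectivity of $I_*^{k\alpha}$,
\[
\Psi_k(\cdot,x_\delta,v_\delta)=-\sum_{j>k}I_*^{(j-k)\alpha}\Psi_j(\cdot,x_\delta,v_\delta)\quad\text{a.e.}
\]
The right-hand side tends to zero uniformly. Evaluating at points of $[\tau,\tau+\delta]$ and passing to the limit, we get
\[
\Psi_k\bigl(\tau,\bar x,\hat v(\tau,\bar x,\pi^\circ(\tau))\bigr)=0 .
\]
Here $\tau$ and $\bar x$ are arbitrary, and the values $\pi^\circ(\tau)$ of regular pairs are dense in $\R^m$. Hence $\Psi_k\equiv0$. Since the columns of the matrices $B_j$ span $\R^n$, we conclude that $\Psi\equiv0$ as well.
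\end{proof}

\subsection{Proof of Theorem \ref{thm_feedback}}\label{sub_proof}

By Lemma \ref{lem_rigid}, the matrix $S^\top\nabla^2L_1=\nabla^2L_2$ is symmetric. Thus $S$ is self-adjoint with respect to every Hessian of $L_1$. One of these Hessians is positive definite: by Sard's theorem, $\nabla L_1(t_0,\cdot)$ has a regular value $\zeta$, and we may take the Hessian at a minimizer of $L_1(t_0,\cdot)-\langle\zeta,\cdot\rangle$. Hence $S$ is diagonalizable over $\R$, and its eigenspaces are orthogonal with respect to all Hessians of $L_1$. As $L_1(t,0)=0$, the function $L_1(t,\cdot)$ is the sum of its restrictions to these eigenspaces.

Identify $(x,v)$ with $(x,A_0x+Bv)\in\mathcal L$. By \eqref{endo}, $S$ becomes the action of $E$ on both components. If $S$ had two distinct eigenvalues, a nontrivial spectral projector of $S$ would be a polynomial in $S$. The same polynomial in $E$ would be a projector $\Pi$ splitting the first problem. Therefore $S$ is multiplication by a scalar $\gamma$, and $L_2=\gamma L_1$ on $W$. Since $L_{1,vv}$ and $L_{2,vv}$ are positive definite, $\gamma>0$.

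It remains to pass beyond $W$. For continuous functions $x',v'$ on $W$, put
\begin{equation}\label{directions}
a'\doteq1_Wx'-I^\alpha[1_W(A_0x'+Bv')]\quad\text{on }[t_0,T].
\end{equation}
Replacing $(a,v)$ by $(a+\varepsilon a',v+\varepsilon v')$ changes the motion on $W$ to $x+\varepsilon x'$ and leaves $b$ in \eqref{DP} unchanged. With $v$ from Lemma \ref{lem_common}(i), this gives, for both signs of $\varepsilon$,
\[
V_i(a+\varepsilon a')\le V_i(a)+\varepsilon\int_W\langle\nabla L_i(t,x,v),(x',v')\rangle\rd t+o(|\varepsilon|),\qquad i=1,2 .
\]
Apply this with $a=sa'$. At every $s$ where both locally Lipschitz functions $s\mapsto V_i(sa')$ are differentiable, the derivative of the second is $\gamma$ times that of the first. Since $V_i(0)=0$, we get $V_2(a')=\gamma V_1(a')$.

The functions \eqref{directions} form a dense subspace of $C(W,\R^n)\times C([t_1,T],\R^n)$. Indeed, their first component can be prescribed by solving a Volterra equation for $x'$. Those with first component zero have second components dense in $C([t_1,T],\R^n)$, by Proposition \ref{prop_dense}. Hence $V_2=\gamma V_1$ on continuous functions, and $\rho_2(t_0,\cdot)=\gamma\rho_1(t_0,\cdot)$.

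The first problem with costs $\gamma\ell_1$ and $\gamma\sigma_1$ is a regulator problem with Hamiltonian $\gamma H_1(t,x,p/\gamma)$. Theorem \ref{thm_value} completes the proof. \qed

\subsection{The linear-quadratic problem}

Let $\alpha\in(1/2,1)$. As in \cite{G22}, take
\[
f=A(t)x+B(t)u,\qquad\ell=\langle x,Q(t)x\rangle+\langle u,R(t)u\rangle,\qquad\sigma=\langle x,Px\rangle,
\]
with continuous coefficients and symmetric $R(t)>0$ and $P\ge0$. We assume in addition that $Q(t)$ is symmetric positive definite. Put $\Sigma\doteq BR^{-1}B^\top$.

Let $U^\circ(t,w)$ be the strategy constructed in \cite{G22}. By \cite[Theorem 5.2]{G22}, for every history and every $\varepsilon>0$, the following control is $\varepsilon$-optimal whenever $\vartheta$ is close enough to $T$ and the partition of $[t_0,\vartheta]$ is fine enough: evaluate $U^\circ$ at each node, hold this value until the next node, and use zero after $\vartheta$.

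\begin{corollary}\label{cor_LQ}
Consider two such problems.

{\rm(i)} If $\rho_1(t_0,\cdot)=\rho_2(t_0,\cdot)$, then $P_1=P_2$ and $(A_1,\Sigma_1,Q_1)=(A_2,\Sigma_2,Q_2)$ on $[t_0,T]$. In particular, with the other coefficients fixed, there is no continuous map from the weights $Q(\cdot)$ into a space $\R^N$ whose value determines $\rho(t_0,\cdot)$.

{\rm(ii)} Suppose that $(A_1,B_1)$ and $(A_2,B_2)$ equal the same constant nonresonant pair on $W$, and that the first problem does not split on $W$. If $U_1^\circ(t,\cdot)=U_2^\circ(t,\cdot)$ for $t\in W$, then there is $\gamma>0$ such that $P_2=\gamma P_1$ and $(A_2,\Sigma_2,Q_2)=(A_1,\Sigma_1/\gamma,\gamma Q_1)$ on $[t_0,T]$.
\end{corollary}

\begin{proof}
These are regulator problems satisfying \eqref{power} with $r=2$, and
\[
H=\langle p,Ax\rangle+\langle x,Qx\rangle-\tfrac14\langle p,\Sigma p\rangle .
\]
By Proposition \ref{prop_basic}(iii), the value functional is that of \cite{G22}. Part (i) follows from Theorem \ref{thm_value} and the fact that an open subset of $\R^{N+1}$ admits no continuous injection into $\R^N$. In (ii), a common $\vartheta>t_1$ and a common partition give $\varepsilon$-optimal controls that coincide on $W$, so Theorem \ref{thm_feedback} applies.
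\end{proof}

\section{Conclusion}\label{sec_conclusion}

Under (A1)--(A3), the value functional at one positive time determines the later Hamiltonian up to the transformations \eqref{gauge}. For regulator problems that satisfy (A4) and do not split, optimal behavior on an arbitrarily short interval determines it up to scaling of the cost. For $Q>0$, the dependence of the formulas of \cite{G22} on the entire future of the coefficients is therefore unavoidable.

The following questions are not settled here:

(i) stability of the recovery from finitely many noisy observations;

(ii) differential games, where the pointwise minimization in Lemma \ref{lem_dual} is unavailable;

(iii) running costs that are coercive in only some of the state variables;

(iv) whether Theorem \ref{thm_feedback} holds for resonant pairs, or for general nonlinear underactuated dynamics on the observation interval.

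\appendix

\section{Proofs of auxiliary statements}\label{app}

\begin{proof}[Proof of Proposition \ref{prop_basic}]
Put $z\doteq x-a$. By (A1) and \eqref{holder},
\[
|z(t)|^r\le C\int_{t_0}^t\bigl(1+|a|^r+|u|^r+|z|^r\bigr)\rd s,
\]
so Gronwall's inequality bounds $x$. For two solutions with the same control, (A2), H\"older's inequality, and \eqref{holder} with $1/s=1/r+1/q$ give
\[
|z(t)-z'(t)|^q\le C\int_{t_0}^t\bigl(|a-a'|^q+|z-z'|^q\bigr)\rd s .
\]
Hence $\sup|z-z'|\le C\|a-a'\|_{L^q}$, which implies uniqueness. The same estimate proves convergence of the Picard iterations, after $f$ is truncated in $x$ outside the ball given by the first bound. Statement (i) now follows from (A2) and H\"older's inequality, since $q\ge r$.

Comparison with a constant control and (A3) show that $V$ is finite and that $1$-optimal controls are bounded in $L^r$. Together with (i), this gives (ii).

For (iii), replace $u$ by a fixed element of $U$ on the set $\{|u|>M\}$. As $M\to\infty$, the motions converge uniformly by the argument above. By (A2) and the lower bound on $\ell$, the upper limit of the costs is at most $J(a,u)$.
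\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_dense}]
The map $u\mapsto b$ is continuous from $L^s$ into $C([s_2,s_3],\R^n)$ for $1/\alpha<s<\infty$, so we may allow all continuous $u$. Take $u=v+Fx$ with $v\in C_c^\infty((s_1,s_2),\R^m)$, and put $X\doteq G*v$. Then $X=x$ on $[s_1,s_2]$, and
\[
b(t)=X(t)-\int_{s_2}^tk_\alpha(t-s)A_0X(s)\rd s,\qquad t\in[s_2,s_3].
\]
This Volterra operator is invertible on $C([s_2,s_3],\R^n)$. It therefore suffices to show that the functions $X$ are dense there.

Let a vector measure $\nu$ on $[s_2,s_3]$ annihilate all of them. Then $\int G(t-s)^\top\nu(\mathrm{d}t)$ vanishes for $s\in(s_1,s_2)$, and hence, by analyticity, for all $s<s_2$. For large $-s$, the binomial series gives
\[
\sum_{j=1}^\kappa\sum_{k=0}^\infty\binom{j\alpha-1}{k}\frac{(-s)^{j\alpha-1-k}}{\Gamma(j\alpha)}\,B_j^\top\int t^k\,\nu(\mathrm{d}t)=0 .
\]
By nonresonance, the exponents are pairwise distinct and the binomial coefficients are nonzero. Taking the exponents in decreasing order, we find $B_j^\top\int t^k\nu(\mathrm{d}t)=0$ for all $j$ and $k$. Thus all moments of $\nu$ vanish, so $\nu=0$. The Hahn--Banach theorem finishes the proof.
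\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_leibniz}]
Put $D\doteq A_0E+BE_1$. The hypothesis gives $E\,\G v=I^\alpha(D\,\G v+BE_2v)$. Comparing kernels, we obtain, for $t_0\le t<t+s\le t'$,
\begin{equation}\label{kernel}
E(t+s)G(s)=k_\alpha(s)BE_2(t)+\int_0^sk_\alpha(s-\tau)D(t+\tau)G(\tau)\rd\tau .
\end{equation}
This identity is linear in $(E,E_2,D)$ and invariant under shifts of $t$. It is therefore inherited by mollifications on slightly smaller intervals, and we may assume that the three functions are smooth.

Expand \eqref{kernel} as $s\to0^+$, using Taylor's formula and the identities $sk_\beta(s)=\beta k_{\beta+1}(s)$ and $k_\alpha*k_\beta=k_{\alpha+\beta}$. Both sides expand in the functions $k_{j\alpha+k}(s)$ with $1\le j\le\kappa+1$ and $k\ge0$. Their exponents are pairwise distinct by nonresonance, so the coefficients can be equated. With $B_0\doteq0$ and $B_{\kappa+1}=0$, the terms with $k=0$ give
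\[
EB=BE_2,\qquad EB_j=DB_{j-1}\quad(2\le j\le\kappa+1),
\]
and the terms with $k=1$ give
\[
j\dot EB_j=(j-1)\dot DB_{j-1}\quad(1\le j\le\kappa+1).
\]
Differentiating the former relations and comparing them with the latter, we get $\dot EB_j=0$ for all $j$. Thus $E$ is constant. Moreover, $DB_j=EA_0B_j$ for $1\le j\le\kappa$, so $D=EA_0$. These conclusions persist as the mollification is removed. This proves \eqref{endo}, and $E_1,E_2$ are constant because $B$ is injective.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Brun} P. Brunovsk\'y, A classification of linear controllable systems, \emph{Kybernetika} 6 (1970), 173--188.

\bibitem{Bucur} C. Bucur, Local density of Caputo-stationary functions in the space of smooth functions, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 1361--1380.

\bibitem{DSV} S. Dipierro, O. Savin and E. Valdinoci, All functions are locally $s$-harmonic up to a small error, \emph{J. Eur. Math. Soc.} 19 (2017), 957--966.

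\bibitem{FKU} A. Feizmohammadi, K. Krupchyk and G. Uhlmann, Fractional Calder\'on problem with a potential, arXiv:2610.06766 (2026).

\bibitem{GSU} T. Ghosh, M. Salo and G. Uhlmann, The Calder\'on problem for the fractional Schr\"odinger equation, \emph{Anal. PDE} 13 (2020), 455--475.

\bibitem{G20} M. I. Gomoyunov, Dynamic programming principle and Hamilton--Jacobi--Bellman equations for fractional-order systems, \emph{SIAM J. Control Optim.} 58 (2020), 3185--3211.

\bibitem{G22} M. I. Gomoyunov, Value functional and optimal feedback control in linear-quadratic optimal control problem for fractional-order system, arXiv preprint, August 2022.

\bibitem{HLY} S. Han, P. Lin and J. Yong, Causal state feedback representation for linear quadratic optimal control problems of singular Volterra integral equations, \emph{Math. Control Relat. Fields} 13 (2023), 1282--1317.

\bibitem{HL} B. Harrach and Y.-H. Lin, The Calder\'on problem for the fractional Schr\"odinger equation at a single point, arXiv:2610.36253 (2026).

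\bibitem{Henry} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.

\bibitem{JK} A. Jameson and E. Kreindler, Inverse problem of linear optimal control, \emph{SIAM J. Control} 11 (1973), 1--19.

\bibitem{JM} F. Jean and S. Maslovskaya, Inverse optimal control problem: the linear-quadratic case, in \emph{Proc. IEEE Conference on Decision and Control}, 2018.

\bibitem{Kalman} R. E. Kalman, When is a linear control system optimal?, \emph{J. Basic Eng.} 86 (1964), 51--60.

\bibitem{Rock} R. T. Rockafellar, Conjugate convex functions in optimal control and the calculus of variations, \emph{J. Math. Anal. Appl.} 32 (1970), 174--222.

\bibitem{SKM} S. G. Samko, A. A. Kilbas and O. I. Marichev, \emph{Fractional Integrals and Derivatives: Theory and Applications}, Gordon and Breach, 1993.

\end{thebibliography}

\end{document}
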